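# Optimal prediction error for low-rank matrices from arbitrary linear measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $n\times n$ matrix of rank $r$ from $m$ linear measurements in Gaussian noise of variance $\sigma^2$. We assume no restricted isometry property, no incoherence, and no bound on the entries or singular values. For every measurement operator, the minimax squared error in the fitted measurements lies between $\sigma^2d_r$ and $40\sigma^2d_r$, where $d_r\le 2nr$ is the rank of an explicit Jacobian. In the same loss, rank-penalized least squares comes within an absolute constant of the column-space oracle of Candès and Plan, whenever the oracle's fit is unique.

For independent measurements from an arbitrary distribution, we determine up to absolute constants the minimax error in predicting a new measurement, with the squared loss capped at $\sigma^2$. It is $\sigma^2\,\mathbb E d_r/m$, and a median of seven least-squares fits attains it. This covers noisy matrix completion under every sampling distribution. We also prove a Hellinger bound of order $nr/m$ for count data, including quantum tomography with any fixed measurement. None of these bounds contains a logarithm. The results are statistical: we do not claim that the estimators can be computed efficiently.

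## I. Introduction

Collaborative filtering, multivariate regression and quantum tomography all lead to the problem of estimating a low-rank matrix from indirect data. In the basic model one observes
$$y=\mathcal A(M)+z,\qquad [\mathcal A(M)]_i=\langle A_i,M\rangle,\qquad z\sim N(0,\sigma^2I_m),\tag{1.1}$$
where $M\in\mathbb R^{n\times n}$ is unknown and $A_1,\dots,A_m$ are known.

The problem is well understood when $\mathcal A$ has the restricted isometry property (RIP), meaning that it nearly preserves the Frobenius norm of low-rank matrices [3]. Candès and Plan [1, 2] showed that nuclear-norm minimization then has squared error $O(nr\sigma^2)$. They also showed that it does about as well as an oracle that selects the best column space for a least-squares fit. The admissible isometry constants have since been determined sharply [4, 5].

Many operators lack the RIP. The main example is matrix completion, where guarantees rest instead on conditions such as incoherence [6, 7], or bounded entries and nearly uniform sampling [8, 9]. The paper [1] contrasts the two theories and asks whether the guarantees without the RIP can be improved. We settle the statistical side of this question in prediction loss, for all operators and all sampling distributions.

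Some change of loss is unavoidable. Suppose $\mathcal A$ reads the diagonal and $M=t\,uu^*$ with $u\in\{\pm1\}^n$. An oracle that knows the column space has squared Frobenius error $n^2\sigma^2$ for every $t$. The data do not depend on $u$, so no estimator has bounded error as $t\to\infty$. We therefore ask how well one can predict the measurements, both those already taken and those not yet seen.

In both cases the answer is given, up to absolute constants, by the number of degrees of freedom that the measurements can see. Conditioning, coherence and the size of $M$ play no role. This is not a general fact about low-dimensional models. The $s$-sparse vectors in $\mathbb R^N$ have $s$ degrees of freedom, but their minimax error is of order $\sigma^2s\log(eN/s)$ even under direct observation.

Earlier prediction bounds come in three kinds.

- Those for Schatten-norm penalties involve norms or restricted eigenvalues of the design [8, 10].
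- Bunea, She and Wegkamp [11] need no such quantities, but treat only operators of the form $X\mapsto BX$.
- General algebraic tools apply to all operators but, as far as we know, lose a logarithm. The covering and norming-set bounds of Zhang and Kileel [12] lose the logarithm of a dimension. Bounds based on sign patterns and VC dimension [13, 14] lose a factor such as $\log(m/nr)$.

### A. Organization of the paper

Section II treats a fixed operator. It bounds the correlation between the noise and the measurements of low-rank matrices, and derives minimax and oracle bounds. Section III treats prediction of new measurements and specializes to matrix completion. Section IV treats count data. The proofs are in Section V.

### B. Notation

We take square matrices for simplicity, and $\sigma>0$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and the singular values of $M$ are $\sigma_1\ge\sigma_2\ge\cdots$. The letter $C$ denotes an absolute constant that may change between occurrences.

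Without the RIP, a least-squares infimum over matrices of bounded rank need not be attained. A *minimizer* therefore means any measurably chosen point whose criterion is within $\sigma^2/4$ of the infimum. One may take the first such point in an enumeration of the products $LR^*$ with rational factors.

## II. Arbitrary linear measurements

The following quantity takes the place of the isometry constant.

**Definition 1.** For $L,R\in\mathbb R^{n\times r}$, let $T(L,R)=\{\dot LR^*+L\dot R^*:\dot L,\dot R\in\mathbb R^{n\times r}\}$. The number of *visible degrees of freedom* at rank $r$ is
$$d_r=d_r(\mathcal A)=\max_{L,R}\ \dim\mathcal A(T(L,R)),\qquad d_0=0.$$

This is the largest rank of the Jacobian of $(L,R)\mapsto\mathcal A(LR^*)$. The maximum is attained at Lebesgue-almost every $(L,R)$, so one random draw and one rank computation determine it. For matrix completion it is the rank of the observed pattern in the completion matroid [15].

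The sequence $d_r$ is nondecreasing, and
$$d_{r+s}\le d_r+d_s,\qquad d_r\le\min(m,2nr).\tag{2.1}$$
The first inequality follows by splitting the columns of $L$ and $R$. For $r\ge1$ we have $d_r\ge1$ unless $\mathcal A=0$. If $r\le n$ and the RIP holds at rank $2r$, then $d_r=r(2n-r)$.

How much pure noise can a rank-$r$ matrix explain? For a standard Gaussian vector $g\in\mathbb R^m$ and a set $S\subset\mathbb R^m$, put
$$\xi(S)=\sup_{x\in S\setminus\{0\}}\frac{|\langle g,x\rangle|}{\|x\|},$$
with $\xi(\{0\})=0$. Write $\xi_r$ for its value at $S=\{\mathcal A(X):\operatorname{rank}X\le r\}$.

The usual bound on $\xi_r$ uses a Frobenius net of low-rank matrices [2]. It depends on the restricted condition number of $\mathcal A$, which is infinite in matrix completion. The next theorem removes this dependence.

**Theorem 2.** *Let the coordinates of $\phi:\mathbb R^q\to\mathbb R^m$ be homogeneous polynomials of degree $\ell\ge1$. Let $S$ be the image of $\phi$ and $d$ the largest rank of its Jacobian. Then*
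$$\mathbb E\exp(\xi(S)^2/4)\le(1-2^{-1/\ell})^{-d}.$$
*In particular, for every $\mathcal A$ and $r$,*
$$\mathbb E\,e^{\xi_r^2/4}\le(2+\sqrt2)^{d_r},\qquad \mathbb E\,\xi_r^2\le4.92\,d_r.\tag{2.2}$$

For the identity operator, $\xi_1^2\approx4n\approx2d_1$. So the constant $4.92$ cannot be lowered below $2$.

One consequence extends the RIP theorem of [1] to Gaussian measurements with arbitrary covariance. Let the $A_i$ be independent copies of any centered Gaussian matrix $A$, and put $\|X\|_A^2=\mathbb E\langle A,X\rangle^2$. Apply (2.2) to the square root of the covariance operator and use Gordon's theorem [16]. With probability at least $1-2e^{-t^2/2}$,
$$\bigl|\,\|\mathcal A(X)\|-\sqrt m\,\|X\|_A\bigr|\le(\sqrt{10nr}+1+t)\,\|X\|_A\qquad\text{whenever }\operatorname{rank}X\le r.$$

### A. Minimax error bound

Let $\hat M_r$ be a minimizer of
$$\|y-\mathcal A(X)\|^2\quad\text{subject to}\quad\operatorname{rank}X\le r.\tag{2.3}$$

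**Theorem 3.** *In model (1.1), for every $\mathcal A$ and $r\ge1$,*
$$\sigma^2d_r\ \le\ \inf_{\hat\theta}\ \sup_{\operatorname{rank}M\le r}\mathbb E\|\hat\theta(y)-\mathcal A(M)\|^2\ \le\ 40\,\sigma^2d_r.$$
*The upper bound holds for $\hat\theta=\mathcal A(\hat M_r)$.*

This has a consequence for the Frobenius error. If $\|\mathcal A(X)\|^2\ge\mu\|X\|_F^2$ for all $X$ of rank at most $2r$, then
$$\mathbb E\|\hat M_r-M\|_F^2\le80\,nr\sigma^2/\mu.$$
Thus the upper half of the RIP is not needed for statistical accuracy.

### B. Oracle error bound

We now let $M$ have any rank. For $U\in\mathbb R^{n\times r}$ with $r\ge1$ orthonormal columns, let $\hat M[U]$ be the exact least-squares fit among the matrices $UR^*$. Call $U$ *admissible* if this fit is unique, that is, if $R\mapsto\mathcal A(UR^*)$ is injective. Then
$$\mathbb E\|\mathcal A(\hat M[U]-M)\|^2=\min_R\|\mathcal A(UR^*-M)\|^2+nr\sigma^2.\tag{2.4}$$
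The oracle of [1] knows $M$ and chooses the best $U$.

To compete with it, let $\kappa(r)$ be either the sequence $d_r$ or the sequence $2nr$. Let $\hat M$ be a minimizer of
$$\|y-\mathcal A(X)\|^2+\lambda\,\kappa(\operatorname{rank}X).\tag{2.5}$$

**Theorem 4.** *Suppose $\lambda\ge128\sigma^2$. In model (1.1), for every $\mathcal A$ and $M$,*
$$\mathbb E\Bigl[\|\mathcal A(\hat M-M)\|^2+\tfrac\lambda4\kappa(\operatorname{rank}\hat M)\Bigr]\le\inf_X\Bigl\{\|\mathcal A(X-M)\|^2+2\lambda\kappa(\operatorname{rank}X)\Bigr\}+12\sigma^2.$$
*With probability at least $1-2e^{-t}$, the same bound holds without the expectation and with $(16t+1)\sigma^2$ in place of $12\sigma^2$.*

The approximation error enters with constant one. Taking $\lambda=128\sigma^2$ and comparing with (2.4) gives
$$\mathbb E\|\mathcal A(\hat M-M)\|^2\le524\inf_{U\text{ admissible}}\mathbb E\|\mathcal A(\hat M[U]-M)\|^2.$$
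In prediction loss, therefore, the oracle can be mimicked for every operator.

## III. Matrix completion and other random ensembles

The results above concern measurements already taken, whereas the aim of matrix completion is to predict the others. Let $A_1,\dots,A_m,A$ be independent draws from an arbitrary distribution $\pi$ on matrices, independent of the noise. No moments are assumed. For a predictor $\hat f$ built from the data (1.1), define
$$\mathcal R_\tau(\hat f,M)=\mathbb E\min\bigl\{(\hat f(A)-\langle A,M\rangle)^2,\ \tau^2\bigr\}.$$

Without a cap, the minimax risk of matrix completion is infinite, because a rank-one matrix may have a single huge entry that is never sampled. The choice $\tau=\sigma$ is natural. The loss divided by $\sigma^2$ is then equivalent to the squared Hellinger distance between the true and predicted laws of a new observation.

Our predictor is simple. Form seven disjoint groups of $m_0=\lfloor m/7\rfloor$ observations, compute an estimate $\hat M^{(j)}$ from each, and set
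$$\hat f(A)=\operatorname{median}\bigl(\langle A,\hat M^{(1)}\rangle,\dots,\langle A,\hat M^{(7)}\rangle\bigr).\tag{3.1}$$

### A. Minimax error bound

Put $D_r(m)=\mathbb E\,d_r(\mathcal A)$, where $\mathcal A$ consists of $m$ draws from $\pi$. By (2.1), $D_r(m)\le\min(m,2nr)$.

**Theorem 5.** *For every $\pi$, $r\ge1$ and $m\ge7$,*
$$\frac18\,\frac{\sigma^2D_r(m)}m\ \le\ \inf_{\hat f}\ \sup_{\operatorname{rank}M\le r}\mathcal R_\sigma(\hat f,M)\ \le\ C\,\frac{\sigma^2D_r(m)}m.$$
*The lower bound holds even if $\pi$ is known. The predictor (3.1) built from (2.3) does not use $\pi$, and satisfies $\mathcal R_\tau\le C\tau^2D_r(m)/m$ for all $\tau\ge\sigma$ and all $M$ of rank at most $r$.*

The two bounds match for each ensemble separately, and at every sample size $m\ge 7$. The lower bound comes from linear regression on one known space $T(L,R)$. So, in this loss, the nonlinear problem is at most a constant factor harder than its linearization.

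### B. Approximately low-rank matrices

**Theorem 6.** *Let $\tau\ge\sigma$ and $m\ge7$. Build (3.1) from (2.5), with $\kappa(r)=2nr$ and $\lambda=128\tau^2$. Then for every $\pi$ and $M$,*
$$\mathcal R_\tau(\hat f,M)\le C\inf_{r\ge1}\ \inf_{\operatorname{rank}X\le r}\Bigl\{\mathbb E\langle A,X-M\rangle^2+\frac{\tau^2nr}m\Bigr\}.$$

### C. Noisy matrix completion

Suppose $A=e_ie_j^*$ with probability $\pi_{ij}$. Then (3.1) is the entrywise median $\bar M$ of seven matrices.

**Corollary 7.** *Let $m\ge7$.*

*(a) Suppose the sampling is uniform, and put $v=n^3\sigma^2/m$. For every $M$, the estimator of Theorem 6 with $\tau=\sigma$ satisfies*
$$\mathbb E\sum_{i,j}\min\{(\bar M_{ij}-M_{ij})^2,\sigma^2\}\le C\Bigl(v+\sum_i\min(\sigma_i^2,v)\Bigr).$$

*(b) Suppose $\operatorname{rank}M\le r$ and $|M_{ij}|\le b$ for all $i,j$. For every sampling distribution, the estimator of Theorem 5, with entries clipped to $[-b,b]$, satisfies*
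$$\mathbb E\sum_{i,j}\pi_{ij}(\bar M_{ij}-M_{ij})^2\le C(\sigma^2+b^2)\,nr/m.$$

For (a), take $X$ in Theorem 6 to be a truncated singular value decomposition of $M$. For (b), take $\tau=\max(\sigma,2b)$ in Theorem 5.

Part (a) is the bias-variance trade-off of [1], now for entry sampling and for every matrix. When $M$ has rank $r\ge1$, the expected fraction of entries with error above $\sigma$ is $O(nr/m)$. The other entries have total expected squared error $O(n^3r\sigma^2/m)$, which is the oracle rate. Table I compares these results with earlier ones.

| Sampling | Further assumptions on $M$ | Loss | Order of risk | Source |
|---|---|---|---|---|
| Uniform entries | Incoherent, well conditioned, above the noise level | Uncapped | $\sigma^2nr\log n/m$ | [7], as quoted in [1] |
| Uniform entries | Entries bounded by $b$ | Uncapped | $(\sigma^2+b^2)nr\log n/m$ | [8] |
| Nearly uniform entries | Entries bounded by $b$ | Uncapped | $(\sigma^2+b^2)nr/m$ | [9] |
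| Any $\pi$ | None | Capped | $\sigma^2(nr/m)\log(em/nr)$ | [14] with [17] |
| Any entry distribution | Entries bounded by $b$ | Uncapped | $(\sigma^2+b^2)nr/m$ | Corollary 7 |
| Any $\pi$ | None | Capped | $\sigma^2D_r(m)/m$, optimal for each $\pi$ | Theorem 5 |

*Table I. Risk per measurement at rank $r$. Conditions on the noise and sample size in the earlier results are omitted. The first three rows use efficient algorithms, and the last three do not.*

## IV. Count data

In quantum tomography, the linear measurements are the probabilities of outcomes, and one observes independent outcomes. The algebra behind Theorem 2 applies here too. Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2d\nu$ for densities with respect to a $\sigma$-finite measure $\nu$.

**Theorem 8.** *Let $q,\ell\ge1$, and let $\mathcal P$ be a nonempty family of probability densities*
$$p_w=\sum_{|\alpha|\le\ell}w^\alpha f_\alpha,\qquad w\in\Theta\subset\mathbb R^q,\quad f_\alpha\in L^1(\nu).$$
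*There is an estimator $\hat p\in\mathcal P$ such that, given $m$ independent draws from any density $p$,*
$$\mathbb E\,H^2(\hat p,p)\le C\Bigl(\inf_{p'\in\mathcal P}H^2(p',p)+\frac{q\log(2\ell)}m\Bigr).$$

No identifiability, regularity or lower bound on the densities is needed. The general bound through VC dimension has an additional factor logarithmic in the sample size [14].

An $n\times n$ density matrix of rank at most $r$ is $LL^*$ with $L\in\mathbb C^{n\times r}$. Under any fixed quantum measurement, its outcome probabilities are quadratic in $2nr$ real parameters. Its outcome distribution can therefore be learned with squared Hellinger error $O(nr/m)$.

The same bound holds for $n\times n$ probability tables of rank at most $r$. There it is optimal for $m\ge nr$, since the class contains all distributions on $nr$ given cells.

## V. Proofs

### A. Two algebraic lemmas

In this subsection $\phi,S,\ell,d$ are as in Theorem 2, and $d\ge1$.

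**Lemma 9.** *There is a $d$-dimensional linear subspace $F\subset\mathbb R^q$ such that every polynomial vanishing on $\phi(F)$ vanishes on $S$. Consequently:*

- *the homogeneous polynomials of degree $k$, restricted to $S$, form a space of dimension $h(k)\le\binom{\ell k+d-1}{d-1}$;*
- *the polynomials of degree at most $k$, restricted to $S$, form a space of dimension at most $\binom{\ell k+d}{d}$.*

*Proof.* The conditions $\operatorname{rank}D\phi(w)=d$ and $\phi(w)\ne0$ each hold on a dense open set. Choose $w$ satisfying both. Euler's identity gives $D\phi(w)w=\ell\phi(w)\ne0$, so $\ker D\phi(w)$ has a complement $F$ containing $w$.

By the constant rank theorem, $\phi$ maps a neighborhood of $w$ onto a $d$-dimensional submanifold. The restriction of $\phi$ to $F$ is a local diffeomorphism into this submanifold at $w$. Hence $\phi(O)\subset\phi(F)$ for some neighborhood $O$ of $w$ in $\mathbb R^q$. If $P$ vanishes on $\phi(F)$, then the polynomial $P\circ\phi$ vanishes on $O$, and so everywhere.

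The linear map $P|_S\mapsto(P\circ\phi)|_F$ is therefore injective. The two bounds follow by counting monomials in $d$ variables of degree exactly $\ell k$ and at most $\ell k$. ∎

**Lemma 10.** *If $\ell=2$, then for every $t\in\mathbb R^m$ the family of sets $\{i:x_i\ge t_i\}$, $x\in S$, has VC dimension less than $15d$.*

*Proof.* Suppose a set $I$ of $N=15d$ indices is shattered. Only finitely many points $x$ are needed for this. After lowering $t$ slightly, all $2^N$ strict sign patterns of $(x_i-t_i)_{i\in I}$ occur on $S$.

Let $F_{\mathbb C}$ be the complexification of $F$. By Lemma 9, applied to real and imaginary parts, $S$ lies in the complex Zariski closure of $\phi(F_{\mathbb C})$. For the image of a complex polynomial map, the Zariski and Euclidean closures coincide [18, §2C]. Hence all $2^N$ strict patterns also occur for
$$\operatorname{Re}\phi_i(w)-t_i,\qquad i\in I,\quad w\in F_{\mathbb C}.$$

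These are polynomials of degree at most two in $2d$ real variables. Warren's theorem [17] states that $N\ge v$ such polynomials in $v$ variables have at most $(8eN/v)^v$ strict sign patterns. Here this is $(60e)^{2d}<2^{15d}$, a contradiction. ∎

### B. Proof of Theorem 2

We bound a supremum by projecting a tensor power, a device used by Barvinok [19] and in quantum information [20]. Its advantage here is that it involves only dimensions, which do not depend on conditioning.

The case $d=0$ is trivial. Let $g'$ be an independent copy of $g$, and put $\zeta=(g+\mathrm ig')/\sqrt2$. The monomials $\zeta^\alpha$ are orthogonal, with $\mathbb E|\zeta^\alpha|^2=\alpha!$. So for a real symmetric tensor $B$ of order $k$, whose entries of index type $\alpha$ equal $B_\alpha$,
$$\mathbb E|\langle B,\zeta^{\otimes k}\rangle|^2=\sum_{|\alpha|=k}\Bigl(\frac{k!}{\alpha!}\Bigr)^2B_\alpha^2\,\alpha!=k!\,\|B\|^2.$$

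The form $\langle B,x^{\otimes k}\rangle$ vanishes on $S$ exactly when $B$ is orthogonal to the span of $\{x^{\otimes k}:x\in S\}$. This span therefore has dimension $h(k)$. Let $B_1,\dots,B_{h(k)}$ be an orthonormal basis of it.

If $x\in S\setminus\{0\}$ and $u=x/\|x\|$, then $u^{\otimes k}$ is a unit vector in the span. By Cauchy–Schwarz,
$$\bigl(\langle g,u\rangle^2/2\bigr)^k\le|\langle u^{\otimes k},\zeta^{\otimes k}\rangle|^2\le\sum_j|\langle B_j,\zeta^{\otimes k}\rangle|^2.$$
The right side does not depend on $x$. Hence $\mathbb E(\xi(S)^2/2)^k\le k!\,h(k)$, and Lemma 9 gives
$$\mathbb E\,e^{\xi(S)^2/4}\le\sum_{k\ge0}h(k)2^{-k}\le\sum_{j\ge0}\binom{j+d-1}{d-1}2^{-j/\ell}=(1-2^{-1/\ell})^{-d}.$$

For (2.2), take $\phi(L,R)=\mathcal A(LR^*)$. Then use Jensen's inequality and $4\log(2+\sqrt2)<4.92$. ∎

### C. Upper bounds for a fixed operator

By scaling we take $\sigma=1$ and $g=z$.

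*Upper bound in Theorem 3.* Put $\Delta=\|\mathcal A(\hat M_r-M)\|$. Comparing $\hat M_r$ with $M$ in (2.3) gives $\Delta^2\le2\xi_{2r}\Delta+\frac14$, and hence $\Delta^2\le4\xi_{2r}^2+\frac12$. If $d_r\ge1$, then (2.1) and (2.2) give
$$\mathbb E\Delta^2\le39.36\,d_r+\tfrac12\le40\,d_r.$$
If $d_r=0$, then $\mathcal A=0$ and $\Delta=0$. ∎

*Proof of Theorem 4.* Let $W=\max_{s\ge0}(\xi_s^2-8d_s)$. Both $\xi_s$ and $d_s$ are nondecreasing, and constant for $s\ge n$. For each value of $d_s$, only the largest $s\le n$ with that value matters. So (2.2) gives
$$\mathbb E\,e^{W/4}\le\sum_{d\ge0}\bigl((2+\sqrt2)e^{-2}\bigr)^d<2.\tag{5.1}$$

Fix $X$, and write $\kappa=\kappa(\operatorname{rank}X)$ and $\hat\kappa=\kappa(\operatorname{rank}\hat M)$. Put
$$\Delta=\|\mathcal A(\hat M-X)\|,\qquad \Gamma=\|y-\mathcal A(\hat M)\|^2-\|y-\mathcal A(X)\|^2.$$
We compare $\hat M$ in (2.5) with $X$, and also, in the spirit of [21], with $(\hat M+X)/2$. The penalty at the midpoint is at most $\lambda(\kappa+\hat\kappa)$. With the parallelogram identity, the two comparisons give
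$$\Gamma\le\lambda(\kappa-\hat\kappa)+\tfrac14,\qquad \Gamma\le2\lambda\kappa-\tfrac12\Delta^2+\tfrac12.$$

Average these inequalities and put $s=\operatorname{rank}X+\operatorname{rank}\hat M$. Then
$$\begin{aligned}\|\mathcal A(\hat M-M)\|^2-\|\mathcal A(X-M)\|^2&=\Gamma+2\langle z,\mathcal A(\hat M-X)\rangle\\&\le\tfrac32\lambda\kappa-\tfrac12\lambda\hat\kappa+\tfrac38+2\xi_s\Delta-\tfrac14\Delta^2.\end{aligned}$$
The sum of the last two terms is at most
$$4\xi_s^2\le32(\kappa+\hat\kappa)+4W\le\tfrac\lambda4(\kappa+\hat\kappa)+4W.$$
Thus, simultaneously for all $X$,
$$\|\mathcal A(\hat M-M)\|^2+\tfrac\lambda4\hat\kappa\le\|\mathcal A(X-M)\|^2+2\lambda\kappa+4W+\tfrac38.$$
By (5.1), $\mathbb EW\le4\log2$ and $\mathbb P(W>4t)\le2e^{-t}$. Both claims follow. ∎

### D. From fitted measurements to new ones

Standard uniform convergence bounds would lose a logarithm at this step. In noiseless classification, Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [22] avoid that loss by a majority vote, which they analyze through the probability of error at each point. We adapt their idea to noisy real-valued prediction, using the pointwise quantiles of the error as weights.

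**Lemma 11.** *Let $\tilde M$ be an estimator based on $m_0$ observations, and put $e(a)=\langle a,\tilde M-M\rangle$. Suppose that a number $B$ satisfies:*

1. *$\mathbb E\sum_{i\le m_0}e(A_i)^2\le B$;*
2. *for each $\alpha\in(0,1)$ there is an integer $s\ge1$ with $\mathbb P(\operatorname{rank}\tilde M>s)\le\alpha/2$ and $\tau^2D_s(m_0)\le B/\alpha$.*

*Then the predictor (3.1), built from seven independent copies of $\tilde M$, has $\mathcal R_\tau\le CB/m_0$.*

*Proof.* We treat positive errors. Negative errors are handled in the same way, since the matrices of rank at most $s$ form a symmetric set.

Put $u(a)=\min\{e(a)_+^2,\tau^2\}$, and define the deterministic quantile
$$\omega_\alpha(a)=\max\{t\in[0,\tau^2]:\mathbb P(u(a)\ge t)\ge\alpha\}.$$
We claim that
$$Q:=m_0\int\omega_\alpha\,d\pi\le CB/\alpha^3.\tag{5.2}$$

Fix $\alpha$ and the corresponding $s$. Let $\mathcal F$ consist of the zero function and the functions
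$$f_X(a)=\omega_\alpha(a)\,\mathbf 1\Bigl\{\langle a,X-M\rangle\ge\sqrt{\omega_\alpha(a)}\Bigr\},\qquad\operatorname{rank}X\le s.$$
Let $\tilde f=f_{\tilde M}$ if $\operatorname{rank}\tilde M\le s$, and $\tilde f=0$ otherwise. We always have $\tilde f(a)\le e(a)^2$. For each fixed $a$, the definition of the quantile and assumption 2 give $\mathbb E\tilde f(a)\ge\frac\alpha2\omega_\alpha(a)$. By Fubini's theorem and assumption 1,
$$\frac\alpha2Q\le B+\mathbb E\sup_{f\in\mathcal F}\Bigl(m_0\int f\,d\pi-\sum_if(A_i)\Bigr).$$
By symmetrization, the last term is at most $2\,\mathbb E\sup_f\sum_i\varepsilon_if(A_i)$, where the $\varepsilon_i$ are independent random signs.

We use a standard consequence of Dudley's entropy integral and the $L^2$ covering bound for VC classes [23, Ch. 8]. If a family of index sets $J$ has VC dimension at most $V$, where $V\ge1$, then for any weights $c_i$,
$$\mathbb E\sup_J\sum_{i\in J}\varepsilon_ic_i\le C\Bigl(V\sum_ic_i^2\Bigr)^{1/2}.$$

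Condition on the $A_i$ and take $c_i=\omega_\alpha(A_i)$. If $d_s\ge1$, Lemma 10 allows $V=15d_s$, since adding the empty set raises the VC dimension by at most one. If $d_s=0$, then every $A_i$ is zero and every $f(A_i)$ vanishes. Taking expectations, and using Cauchy–Schwarz and $\omega_\alpha\le\tau^2$, we obtain
$$\frac\alpha2Q\le B+C\sqrt{D_s(m_0)\,\tau^2Q}\le B+C\sqrt{BQ/\alpha}.$$
Since $Q$ is finite, this proves (5.2).

If $\beta$ is uniform on $(0,1)$, then $\omega_\beta(a)$ has the law of $u(a)$. Medians commute with monotone maps, and the median of seven independent uniform variables has density $140\alpha^3(1-\alpha)^3$. The contribution of positive errors to $\mathcal R_\tau$ is therefore
$$\int_0^1140\,\alpha^3(1-\alpha)^3\Bigl(\int\omega_\alpha\,d\pi\Bigr)d\alpha\le CB/m_0.\qquad∎$$

*Upper bound in Theorem 5.* Apply Theorem 3 conditionally on the design. Lemma 11 then holds with $s=r$ and $B=40\tau^2D_r(m_0)$. Finally, $D_r(m_0)\le D_r(m)$ and $m_0\ge m/14$. ∎

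*Proof of Theorem 6.* Fix $r\ge1$ and $X$ of rank at most $r$. Put
$$B=m_0\,\mathbb E\langle A,X-M\rangle^2+524\,\tau^2nr,$$
which we may assume is finite. Theorem 4, applied conditionally on the design, gives
$$\mathbb E\sum_ie(A_i)^2+64\,\tau^2n\,\mathbb E\operatorname{rank}\tilde M\le B.$$
Take $s=\lfloor B/(32\tau^2n\alpha)\rfloor\ge1$. Markov's inequality gives $\mathbb P(\operatorname{rank}\tilde M>s)\le\alpha/2$. Also $\tau^2D_s(m_0)\le2\tau^2ns\le B/\alpha$. So Lemma 11 applies. ∎

### E. Lower bounds

We first reduce to a linear model. Fix $T=T(L,R)$. Write each $Y\in T$ as $\dot LR^*+L\dot R^*$, with $\dot L,\dot R$ depending linearly on $Y$. The matrix
$$M_t=(tL+\dot L/t)(tR+\dot R/t)^*=t^2LR^*+Y+t^{-2}\dot L\dot R^*$$
has rank at most $r$. Give $Y$ the prior $N(0,\sigma^2\gamma^{-1}I_T)$, where $\gamma>0$.

The known term $t^2LR^*$ can be subtracted from both data and target. Given $Y$ and the design, the remaining data converge in total variation to $\mathcal A(Y)+z$ as $t\to\infty$, and the target converges too. For a bounded Lipschitz loss, dominated convergence shows that the Bayes risks converge, uniformly over estimators. So the minimax risk is at least the Bayes risk in the linear model $y=\mathcal A(Y)+z$.

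Let $b_i$ be the orthogonal projection of $A_i$ onto $T$, and let $G_m=\sum_{i\le m}b_ib_i^*$, an operator on $T$. The posterior of $Y$ is Gaussian with covariance $\sigma^2(G_m+\gamma I)^{-1}$.

*Lower bound in Theorem 3.* Choose $(L,R)$ with $\operatorname{rank}G_m=d_r$. For the loss $\min(\|\cdot\|^2,K)$, the posterior mean is Bayes optimal by Anderson's inequality. Letting $K\to\infty$ gives the lower bound
$$\sigma^2\operatorname{Tr}\bigl[G_m(G_m+\gamma I)^{-1}\bigr].$$
This tends to $\sigma^2d_r$ as $\gamma\to0$. ∎

*Lower bound in Theorem 5.* We use the leverage argument for linear regression, as in [24]. Let $A_{m+1}=A$. By Fubini's theorem, some fixed $(L,R)$ attains the maximum in Definition 1 for almost every $(A_1,\dots,A_{m+1})$. For this choice, $\mathbb E\operatorname{rank}G_{m+1}=D_r(m+1)$.

The posterior variance $v$ of $\langle A,Y\rangle$ satisfies
$$v=\sigma^2b_{m+1}^*(G_m+\gamma I)^{-1}b_{m+1}\ge\sigma^2\eta,\qquad \eta:=b_{m+1}^*(G_{m+1}+\gamma I)^{-1}b_{m+1}\le1.$$
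A Gaussian variable lies at least one standard deviation from any given number with probability above $1/4$. So the conditional Bayes risk is at least $\min(v,\sigma^2)/4\ge\sigma^2\eta/4$. By exchangeability,
$$\mathbb E\eta=\frac{\mathbb E\operatorname{Tr}[G_{m+1}(G_{m+1}+\gamma I)^{-1}]}{m+1}.$$
As $\gamma\to0$, this tends to $D_r(m+1)/(m+1)\ge D_r(m)/(2m)$. ∎

### F. Proof of Theorem 8

We use the following form of the Le Cam–Birgé theorem [25]. Let $\Delta\ge1$. Suppose that for all $\delta>0$ and $p_0\in\mathcal P$, every $\delta$-separated subset of $\{p'\in\mathcal P:H(p',p_0)\le2\delta\}$ has at most $e^\Delta$ elements. Then some estimator with values in $\mathcal P$ satisfies
$$\mathbb EH^2(\hat p,p)\le C\Bigl(\inf_{p'\in\mathcal P}H^2(p',p)+\Delta/m\Bigr)\qquad\text{for every density }p.$$

Let $p_1,\dots,p_K$ be such a separated subset. It suffices to show that $\log K\le Cq\log(2\ell)$. We construct $K$ polynomials of degree $O(\log 8K)$ that are linearly independent on $\mathcal P$, and then apply Lemma 9.

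*Step 1: tests.* For complex $f\in L^1(\nu)$, let $\Pi_f$ be the complex measure on finite sequences of outcomes whose density on sequences of length $j$ is $e^{-\int f}f^{\otimes j}/j!$. For $f\ge0$ this is the law of a Poisson sample. In general its total variation norm is $\exp\int\psi(f)\,d\nu$, where $\psi(x)=|x|-\operatorname{Re}x$.

Put $N=2\delta^{-2}\log(8K)$. For distinct $i,j\ge1$, the Hellinger affinity of $\Pi_{Np_i}$ and $\Pi_{Np_j}$ is
$$\exp\bigl(-NH^2(p_i,p_j)/2\bigr)\le1/(8K).$$
Partition the sequences into maximum likelihood regions $E_1,\dots,E_K$. On $E_i$, the $j$th likelihood is at most the geometric mean of the $i$th and $j$th. Hence
$$\Pi_{Np_j}(E_i)\le\frac1{8K}\quad(i\ne j),\qquad\Pi_{Np_j}(E_j)\ge1-\frac{K-1}{8K}.\tag{5.3}$$

*Step 2: polynomial approximation.* The function $\Phi_i(u)=\Pi_{N(p_0+u)}(E_i)$ is entire on the finite-dimensional complex span of the $f_\alpha$. Fix $j$, and put $u=p_j-p_0$, $a=\sqrt{p_0}$ and $b=\sqrt{p_j}-\sqrt{p_0}$. For complex $t$ with $|t|=2$,
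$$p_0+tu=(a+tb)^2+(t-t^2)b^2.$$
The function $\psi$ is subadditive, with $\psi(x^2)=2(\operatorname{Im}x)^2$ and $\psi(x)\le2|x|$. So $\psi(p_0+tu)\le8b^2+12b^2$. Since $\int b^2d\nu\le4\delta^2$,
$$|\Phi_i(tu)|\le e^{80N\delta^2}=(8K)^{160}.$$

Let $P_i$ be the Taylor polynomial of $\Phi_i$ at zero of degree $k=\lceil161\log_2(8K)\rceil$. It is real on the real span of the $f_\alpha$. Cauchy's estimate gives
$$|P_i(p_j-p_0)-\Pi_{Np_j}(E_i)|\le(8K)^{160}2^{-k}\le1/(8K).$$
By (5.3), the matrix $[P_i(p_j-p_0)]_{i,j}$ has diagonal entries at least $7/8$ and off-diagonal entries at most $1/(4K)$ in modulus. It is therefore invertible. So the polynomials $p'\mapsto P_i(p'-p_0)$ are linearly independent on $\mathcal P$.

*Step 3: counting.* After homogenizing with one extra parameter, $\mathcal P$ lies in the image of a homogeneous map of degree $\ell$ whose largest Jacobian rank $d$ satisfies $1\le d\le q+1$. By Lemma 9,
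$$K\le\binom{\ell k+d}{d}\le\bigl(e(1+\ell k/d)\bigr)^d.$$
With $x=(\log K)/d$, this gives $e^x\le C\ell(1+x)\le2C\ell e^{x/2}$. Hence $x\le C\log(2\ell)$, as required. ∎

## VI. Conclusion

We have established the following, with no condition on the measurements.

1. In Gaussian noise, the minimax error in the fitted measurements is of order $\sigma^2d_r$.
2. In that loss, rank-penalized least squares matches the best admissible column-space oracle up to a constant.
3. For independent measurements from any distribution, the minimax capped error in a new measurement is of order $\sigma^2\,\mathbb Ed_r/m$.
4. For count data whose probabilities are linear in a rank-$r$ matrix, squared Hellinger error $O(nr/m)$ is attainable.

Several questions remain. The main one is computational: for which ensembles without the RIP can a polynomial-time method attain these rates? The median in (3.1) need not have low rank, and we do not know whether a matrix of rank $O(r)$ can always attain the bound of Theorem 5 without knowledge of $\pi$. Finally, the best constant in the second inequality of (2.2) lies between $2$ and $4.92$, and we do not know its value.
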